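# Suppressive triplets and negative curvature from shared subthreshold input

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural populations often fire in triplets less, and fall silent more, than pairwise maximum-entropy models predict. A recent survey of the mouse brain summarized such departures as negative Rényi curvature. We prove that shared input to linearly summing neurons can fix these signs exactly, using two correlation inequalities of opposite direction. Threshold or logistic neurons with Gaussian inputs have negative triplet interactions if the inputs have positive partial correlations and each stays below threshold on average when the others are held at threshold. In contrast, every marginal of a pairwise network with nonnegative couplings and spin fields favoring silence has nonnegative triplet interactions. We deduce that a homogeneous common-input population has a negative third-cumulant residual, a negative one-shot curvature estimate and excess silence. This holds for every size $N\ge3$, every input correlation in $(0,1)$ and every firing probability below $1/2$. For heterogeneous populations, every triplet residual is negative when the triples and the fitted model satisfy the respective conditions, and negative curvature follows under an additional sparseness condition. We also obtain the full alternating hierarchy of interactions at high thresholds, and show that in short bins the sign separates log-concave from log-convex rate functions.

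## Introduction

Pairwise maximum-entropy models are the usual reference against which collective neural activity is measured [1]. Departures from them tend to have a definite sign. Cortical triplets have negative interactions [2,3], and hippocampal populations are silent more often than predicted, with interactions that alternate in sign from one order to the next [4].

Morales, Marchal and Shimazaki [5] recently found that suppression extends across the mouse brain. In 20 ms bins, the median third spike-count cumulant residual was negative in 37 of 39 regions. They described the departure with curved neural networks [6], obtained predominantly negative curvature, and related it to nonlinear input integration. They suggested that thresholds and circuit interactions might together be responsible. Their survey raises a basic question: why should such different circuits give the same sign, and what does that sign reveal?

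The natural candidate mechanism is the dichotomized Gaussian model, in which neurons threshold correlated Gaussian inputs [7,8]. It reproduces higher-order statistics of cortical recordings [9] and of integrate-and-fire populations [10]. Macke, Opper and Bethge [11] derived its large-population behavior in the homogeneous case and found negative triplet interactions numerically. They left a rigorous treatment of heterogeneous correlations open. Excess silence and alternating interactions were observed in the same model [4], and alternation was later imposed to construct sparse population models [12]. Common input does not always suppress, since sparse non-Gaussian input to a trio can give the opposite sign [13]. To our knowledge, the signs have not been proved at finite population size and arbitrary correlation strength. One obstacle is that the fitted pairwise model is defined only implicitly and becomes bimodal as the population grows.

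Here we avoid computing the fit by placing the population and the fit on opposite sides of a common boundary. We prove that positively coupled, subthreshold Gaussian input makes every triplet interaction negative. We then prove that a ferromagnetic pairwise network biased toward silence has nonnegative triplet interactions after any set of neurons is summed out. Together, the inequalities fix the sign of every triplet residual whenever the fit is of this type. In homogeneous populations with firing probability below $1/2$ it always is, and further comparison arguments give negative one-shot curvature and excess silence at every size.

Both inequalities are relatives of the Griffiths–Hurst–Sherman inequality [14]. We use the replica method of Ginibre [15] in the four-copy form of Lebowitz [16] and Ellis and Monroe [17]. We apply it to products of pattern probabilities instead of cumulants. The key step is that a Gaussian input folded at a firing threshold has the opposite four-replica sign to an Ising spin.

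## Results

### Populations with shared input

Let $Z\sim\mathcal N(0,\Sigma)$ be the summed inputs to $N\ge3$ neurons, with $\Sigma$ positive definite. Given $Z$, the activities $x_i\in\{0,1\}$ are independent, with

$$
P(x_i=1\mid Z)=\phi_i(Z_i-t_i). \tag{1}
$$

Each $\phi_i$ is either the step $\mathbf 1\{z>0\}$ or the logistic function $(1+e^{-z})^{-1}$. Gains and private Gaussian noise can be absorbed into $\Sigma$ and the thresholds $t$. We write $p$ for the law of $x$.

For a set $S$ of neurons, put $A=(\Sigma_{SS})^{-1}$ and $b=At_S$. We call $S$ **admissible** if

$$
A_{ij}<0\quad(i\ne j),\qquad b_i>0\quad(i\in S). \tag{2}
$$

The first condition says that the partial correlations of the inputs are positive. It holds for one common input with arbitrary positive weights and private noise. The second says that $Z_i$ has conditional mean below $t_i$ when the other inputs in $S$ equal their thresholds. For three neurons with unit variances and common correlation $\rho$, it reads $t_i>\rho(t_j+t_k)/(1+\rho)$.

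Since $p$ has full support, a unique pairwise model matches its first and second moments:

$$
q(x)\propto e^{u(x)},\qquad u(x)=\sum_iH_ix_i+\sum_{i<j}J_{ij}x_ix_j. \tag{3}
$$

In the spins $\sigma_i=1-2x_i$, for which silence is $+1$,

$$
u=\text{const}+\sum_ih_i\sigma_i+\frac14\sum_{i<j}J_{ij}\sigma_i\sigma_j,
\qquad h_i=-\frac{H_i}2-\frac14\sum_{j\ne i}J_{ij}. \tag{4}
$$

We call a model of the form (3) a **silence-biased ferromagnet** if all $J_{ij}\ge0$ and all $h_i\ge0$.

We study three statistics used in [5], evaluated on exact distributions. The first is the interaction of a nonempty group $T\subseteq S$ with the rest of $S$ silent,

$$
\theta_T^S(p)=\sum_{B\subseteq T}(-1)^{|T|-|B|}\ln p_S(\mathbf 1_B). \tag{5}
$$

Here $p_S$ is the marginal on $S$, and $\mathbf 1_B$ is the pattern with active set $B$. The second is the third-cumulant residual of the count $K=\sum_ix_i$,

$$
\Delta\kappa_3[K]=6\sum_{i<j<k}\bigl(\eta^p_{ijk}-\eta^q_{ijk}\bigr),
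\qquad \eta_T=\Bigl\langle\prod_{i\in T}x_i\Bigr\rangle. \tag{6}
$$

The third is the one-shot efficient-score estimate of curvature,

$$
\gamma^\star_\perp=-\frac{\langle u^2\rangle_p-\langle u^2\rangle_q}{2I^\perp}. \tag{7}
$$

The information $I^\perp$ is the variance under $q$ of the part of $u^2/2$ orthogonal to all polynomials of degree at most two. The estimate is defined exactly when $u^2$ is not such a polynomial on $\{0,1\}^N$.

### Shared subthreshold input suppresses triplets

**Theorem 1.** *In the model (1), if $S$ is admissible, then $\theta^S_{ijk}(p)<0$ for all distinct $i,j,k\in S$.*

For a triple considered alone, this is

$$
p_{111}\,p_{100}\,p_{010}\,p_{001}<p_{000}\,p_{110}\,p_{101}\,p_{011}.
$$

The neurons may differ in threshold, input variance and type, and the correlations need not be weak. Neither half of (2) can be omitted. In particular, low firing rates and positive partial correlations alone do not imply suppression (Supplementary Note 1).

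### Hidden pairwise excitation has the opposite sign

A pairwise network has no triplet interactions when it is fully observed. Summing out neurons creates them.

**Theorem 2.** *Let $q$ be any silence-biased ferromagnet. For every subset $S$ of its neurons and all distinct $i,j,k\in S$, we have $\theta^S_{ijk}(q)\ge0$.*

One suppressive triplet therefore excludes every network in this class, whatever its connectivity and however many of its neurons are unrecorded.

### Negative residuals and curvature at finite population size

Let $\eta^{(3)}_{ijk}$ be the coincidence probability predicted by the pairwise model fitted to neurons $i,j,k$ alone. This is the common boundary.

**Theorem 3.** *In the model (1), suppose that every triple is admissible and that the fit $q$ is a silence-biased ferromagnet.*

*(a) Every triple satisfies*

$$
\eta^p_{ijk}<\eta^{(3)}_{ijk}\le\eta^q_{ijk}. \tag{8}
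$$

*In particular, $\Delta\kappa_3[K]<0$.*

*(b) Suppose also that every quadruple is admissible. Suppose that under both $p$ and $q$, each neuron fires with probability at most $1/3$ given any states of three others of which at least one is silent. Then $\gamma^\star_\perp<0$ whenever it is defined.*

The input conditions involve only three or four neurons at a time, and the condition on $q$ can be read from the fitted parameters. The second inequality in (8) holds for any data whose fit is a silence-biased ferromagnet. For such data, fitting the whole population can only lower the residual relative to fitting each triple separately.

For homogeneous populations, no assumption on the fit or on conditional rates is needed.

**Theorem 4.** *Let all $N\ge3$ neurons in (1) have the same function $\phi$ and the same threshold $t>0$, so that they fire with probability below $1/2$. Let the inputs have equal variances and common correlation $0<\rho<1$. Then $\gamma^\star_\perp$ is defined,*

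$$
\Delta\kappa_3[K]<0,\qquad \gamma^\star_\perp<0,
$$

*and $p_S(\mathbf 0)>q_S(\mathbf 0)$ for every set $S$ of at least three neurons.*

The theorem covers unimodal and bimodal fits alike. Its inequalities are strict and the fit depends continuously on the moments, so they persist in an open set of heterogeneous populations around each homogeneous one.

### An alternating hierarchy at high thresholds

At high thresholds, we can determine the interactions of every order. A walk $\omega=(i_0,\dots,i_n)$ in $S$ is a sequence with $n\ge0$ and distinct consecutive entries. Give it the weight

$$
W(\omega)=b_{i_0}b_{i_n}\,\frac{\prod_{s=1}^n(-A_{i_{s-1}i_s})}{\prod_{s=0}^nA_{i_si_s}}.
$$

**Theorem 5.** *Let $S$ be an admissible set of step neurons, and let $p^L$ be the law with thresholds $Lt$. For every nonempty $T\subseteq S$,*

$$
\lim_{L\to\infty}\frac{\theta^S_T(p^L)}{L^2}
=\frac{(-1)^{|T|}}2\sum_{\omega\text{ visits all of }T}W(\omega). \tag{9}
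$$

*Hence, for large $L$, the interactions alternate in sign with their order, and their magnitude strictly decreases whenever a neuron is added to $T$.*

### What the sign reveals about the nonlinearity

In short bins, the conditions on thresholds and on the fit can be dropped, and the nonlinearity can be more general. Replace (1) by Poisson neurons with rates $e^{f_i(Z_i)}$, observed in a bin of width $\delta$:

$$
P(x_i=1\mid Z)=1-\exp\bigl(-\delta e^{f_i(Z_i)}\bigr). \tag{10}
$$

**Theorem 6.** *Let $f_i\in C^2$, with $f_i'>0$ and with $f_i',f_i''$ bounded. Assume $\Sigma_{ij}>0$ and $\Sigma_{ij}\Sigma_{kk}\ge\Sigma_{ik}\Sigma_{jk}$ for distinct $i,j,k$. If every $f_i$ is strictly concave, then for all sufficiently small $\delta$, every triplet residual is negative and $\gamma^\star_\perp<0$. If every $f_i$ is strictly convex, these signs are reversed.*

The dividing case is an exponential rate. Every positive power of the softplus function is strictly log-concave, so even strongly supralinear neurons give negative curvature in this limit.

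## Discussion

These results give a rigorous basis to the suggestion in [5] that thresholds contribute to widespread suppression. In homogeneous populations, shared Gaussian input and a threshold already imply the signs of the residual, the one-shot curvature and the excess silence. No recurrent connection or parameter tuning is required.

They also limit what can be inferred from the sign. The neurons in (1) sum their inputs linearly, and they may have the same logistic output as the units of a Boltzmann machine. A negative curvature estimate therefore does not establish nonlinear integration within a neuron. A suppressive marginal triplet does rule out a silence-biased ferromagnet with hidden units. To study regional differences in integration, a more informative comparison would be between the measured curvature and that of a moment-matched population of the form (1).

Several restrictions remain. Theorem 3 does not cover fits with couplings or spin fields of mixed sign, which are to be expected in recordings. Excess silence of large groups is proved only at and near homogeneity. Our curvature results concern the one-shot estimate, not the finite moment-matching estimate, although the two agreed in sign in 99% of the subpopulations in [5]. Finally, that study found negative median residuals in only 16 of 39 regions in 5 ms bins. Theorem 6 makes this regime especially informative: a positive residual that persists as bins shrink would contradict its input assumptions, conditional Poisson firing or log-concave rates.

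## Methods

### Four replicas of one neuron

Index four replicas by $\alpha$, and set

$$
\chi_0=(1,1,1,1),\quad\chi_1=(1,1,-1,-1),\quad\chi_2=(1,-1,1,-1),\quad\chi_3=(1,-1,-1,1).
$$

These vectors form a group under entrywise multiplication, written $\chi_d\chi_e=\chi_{d\oplus e}$. The map $\xi\mapsto\hat\xi$ given by $\hat\xi^d=\frac12\sum_\alpha\chi_d(\alpha)\xi^\alpha$ is orthogonal.

**Lemma 1.** *Let $\mu(d\xi)=e^{-a\xi^2/2}\phi(\xi)\,d\xi$, with $a>0$ and $\phi$ the step or logistic function. For nonnegative integers $n_0,\dots,n_3$, the integral*

$$
\int\prod_{d=0}^3(\hat\xi^d)^{n_d}\,d\mu^{\otimes4}
$$

*is positive if $n_1\equiv n_2\equiv n_3\pmod 2$, and zero otherwise.*

*Proof.* In the coordinates $y=\hat\xi$, the density is $e^{-a|y|^2/2}F(y)$, where $F=\prod_\alpha\phi(\xi^\alpha)$. Put $\zeta=\operatorname{sgn}y_0$ and $\tau=\operatorname{sgn}(y_1y_2y_3)$. We show that, almost everywhere,

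$$
F=w_1+w_2\zeta+w_3\tau+w_4\zeta\tau, \tag{11}
$$

where each $w_j$ is a nonnegative function of $|y_0|,\dots,|y_3|$ that is positive on a set of positive measure. Summing over the sixteen choices of signs then proves the lemma.

For the step function, let $R$ be the sum and $m$ the minimum of $|y_1|,|y_2|,|y_3|$. The vectors $(\chi_1(\alpha),\chi_2(\alpha),\chi_3(\alpha))$ are the four sign vectors with product $+1$. Hence

$$
2\min_\alpha\xi^\alpha=
\begin{cases}y_0-(R-2m),&\tau=+1,\\ y_0-R,&\tau=-1.\end{cases}
$$

Set $I_+=\mathbf 1\{|y_0|>R-2m\}$ and $I_-=\mathbf 1\{|y_0|>R\}$, so $I_+\ge I_-$. Since $R-2m\ge0$,

$$
F=\tfrac14(1+\zeta)\bigl[(I_++I_-)+\tau(I_+-I_-)\bigr],
$$

which has the required form.

For the logistic function, use $\phi(\xi)=e^{\xi/2}/[2\cosh(\xi/2)]$. Put $c_d=\cosh(y_d/2)$ and $s_d=\sinh(y_d/2)$. Multiplying the first two and the last two replicas separately gives

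$$
\prod_\alpha2\cosh(\xi^\alpha/2)
=4\bigl[(c_0c_1+c_2c_3)^2-(s_0s_1+s_2s_3)^2\bigr]=U-V\zeta\tau.
$$

Here $V=8|s_0s_1s_2s_3|$, and $U$ is even in each variable. The left side is positive for all signs, so $U>V$. Therefore

$$
F=\frac{(\cosh y_0+\zeta\sinh|y_0|)(U+V\zeta\tau)}{U^2-V^2},
$$

which again has the form (11). ∎

### Four replicas of the population

Assign a label $\ell_i\in\{0,1,2,3\}$ to each $i\in S$. For $\varepsilon\in\{\pm1\}^S$, define four spin patterns and the product of their probabilities:

$$
\sigma_i^\alpha=\varepsilon_i\chi_{\ell_i}(\alpha),\qquad
\Pi_p(\varepsilon)=\prod_\alpha p_S(\sigma^\alpha).
$$

Also put $\varepsilon_i'=\varepsilon_i$ if $\ell_i=0$, and $\varepsilon_i'=-\varepsilon_i$ otherwise.

**Lemma 2.** *(a) If $S$ is admissible, the multilinear expansion of $\Pi_p$ in $\varepsilon$ has nonnegative coefficients. (b) If $q$ is a silence-biased ferromagnet, the multilinear expansion of $\Pi_q$ in $\varepsilon'$ has nonnegative coefficients.*

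*Proof.* (a) The vector $v=t_S-Z_S$ has density proportional to $\exp(-\frac12v^\top Av+b^\top v)$, and $P(\sigma_i\mid v)=\phi_i(\sigma_iv_i)$ almost everywhere. Substituting $v_i=\sigma_i\xi_i$ gives

$$
p_S(\sigma)\propto\int\exp\Bigl(\sum_{i<j}|A_{ij}|\sigma_i\sigma_j\xi_i\xi_j+\sum_ib_i\sigma_i\xi_i\Bigr)\prod_i\mu_i(d\xi_i),
$$

where $\mu_i$ is the measure of Lemma 1 with $a=A_{ii}$. Multiply four copies. By orthogonality,

$$
\Pi_p(\varepsilon)\propto\int\exp\Bigl(\sum_{i<j}|A_{ij}|\varepsilon_i\varepsilon_j\sum_d\hat\xi_i^{\,d\oplus\ell_i}\hat\xi_j^{\,d\oplus\ell_j}
+2\sum_ib_i\varepsilon_i\hat\xi_i^{\,\ell_i}\Bigr)\prod_id\mu_i^{\otimes4}. \tag{12}
$$

Expand the exponential in monomials. With $r_i$ the Euclidean norm of $\hat\xi_i$, the sum of their absolute values times the density is at most $\exp(-\frac12r^\top Ar+2b^\top r)$. This is integrable because $A$ is positive definite, so we may integrate term by term. Each term is a monomial in $\varepsilon$ times a positive constant times a product of integrals from Lemma 1. This proves (a).

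(b) Replicate every spin of the network, including those outside $S$. At each site put $y^0=\hat\sigma^0$ and $y^d=-\hat\sigma^d$ for $d\ge1$. Then

$$
\Pi_q\propto\sum_{\text{hidden replicas}}\exp\Bigl(\frac14\sum_{i<j}J_{ij}\sum_dy_i^dy_j^d+2\sum_ih_iy_i^0\Bigr).
$$

At an observed site, $y_i=2\varepsilon_i'e_{\ell_i}$, where $e_d$ is a coordinate vector. At a hidden site, $y$ ranges over the eight vectors $\pm2e_d$ and the eight vectors of $\{\pm1\}^4$ with product $+1$. The first family is invariant under each sign change, and the second is a group. Every monomial therefore has a nonnegative sum over each family, which is the single-site positivity of [17]. Expanding the exponential proves (b). ∎

*Proof of Theorems 1 and 2.* Give $i,j,k$ the labels $1,2,3$, and give all other sites the label $0$. Let $\varepsilon^*$ equal $-1$ on $i,j,k$ and $+1$ elsewhere. The choice $\varepsilon=\mathbf 1$ produces the activity patterns $000,011,101,110$ on the triple. The choice $\varepsilon^*$ produces $111,100,010,001$. The rest of $S$ is silent in both cases, so

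$$
\theta^S_{ijk}=\ln\bigl[\Pi(\varepsilon^*)/\Pi(\mathbf 1)\bigr].
$$

By Lemma 2(b), $\Pi_q$ is maximal at $\varepsilon'=\mathbf 1$, that is, at $\varepsilon^*$. This proves Theorem 2.

By Lemma 2(a), $\Pi_p$ is maximal at $\mathbf 1$. For strictness, take in (12) the term formed from the edge $ij$ with $d=2$, the edge $ik$ with $d=3$, and the field at $i$. It is a positive multiple of

$$
\varepsilon_i\varepsilon_j\varepsilon_k\;\hat\xi_i^1\hat\xi_i^2\hat\xi_i^3\;\hat\xi_j^0\;\hat\xi_k^0.
$$

By Lemma 1, it contributes a positive coefficient to $\varepsilon_i\varepsilon_j\varepsilon_k$. Thus $\Pi_p(\varepsilon^*)<\Pi_p(\mathbf 1)$, which proves Theorem 1. ∎

### Comparison with the fitted model

Write $\sigma_T=\prod_{i\in T}\sigma_i$ and $D_T=\langle\sigma_T\rangle_p-\langle\sigma_T\rangle_q$. Moment matching gives $D_T=0$ for $|T|\le2$. If $q$ is a silence-biased ferromagnet, squaring (4) gives

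$$
\langle u^2\rangle_p-\langle u^2\rangle_q=\sum_{|T|=3,4}C_TD_T,\qquad C_T\ge0, \tag{13}
$$

where $C_T$ is the coefficient of $\sigma_T$ in $u^2$. Some $C_T$ is positive exactly when $I^\perp>0$. To prove $\gamma^\star_\perp<0$, it therefore suffices to show that $D_T>0$ for all triples and quadruples.

*Proof of Theorem 3.* (a) Fix the first and second moments of a triple. Increasing $\eta_{ijk}$ raises the probabilities of the four patterns with an odd number of spikes and lowers the other four. The triplet interaction is thus strictly increasing in $\eta_{ijk}$, and it vanishes at $\eta^{(3)}_{ijk}$. Theorems 1 and 2 with $S=\{i,j,k\}$ give (8). In particular,

$$
D_{ijk}=8(\eta^q_{ijk}-\eta^p_{ijk})>0.
$$

(b) Consider a quadruple $S=\{1,2,3,4\}$ and put $a_k=D_{S\setminus\{k\}}>0$. Number the neurons so that $a_4$ is smallest. Fourier expansion gives

$$
p_S-q_S=\frac{\sigma_S}{16}\Bigl(D_S+\sum_{k=1}^4a_k\sigma_k\Bigr).
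$$

Define $w=\int_0^1[sp_S+(1-s)q_S]^{-1}ds$, so that $\ln(p_S/q_S)=w\,(p_S-q_S)$. Theorems 1 and 2 give

$$
0<\theta^S_{123}(q)-\theta^S_{123}(p)
=\frac1{16}\sum_{\sigma:\,\sigma_4=1}w(\sigma)\Bigl(D_S+a_4+\sum_{k=1}^3a_k\sigma_k\Bigr).
$$

When neuron 4 is silent, activating a neuron $k\le3$ multiplies both $p_S$ and $q_S$ by at most $1/2$, by the sparseness assumption. It therefore multiplies $w$ by at least $2$. Hence $\sum w\sigma_k\le-\frac13\sum w$, with both sums taken over $\sigma_4=1$. It follows that

$$
0<D_S+a_4-\tfrac13(a_1+a_2+a_3)\le D_S.
$$

Equation (13) completes the proof. ∎

### Homogeneous populations

*Proof of Theorem 4.* Let $\nu$ be the input variance. Every set of $n$ neurons is admissible, because

$$
A_{ij}=-\frac{\rho}{\nu(1-\rho)[1+(n-1)\rho]}\quad(i\neq j),\qquad b_i=\frac{t}{\nu[1+(n-1)\rho]}.
$$

**The fit and the third cumulant.** Given the common component of the input, the neurons are independent with a common, nonconstant firing probability $r$. Their covariance is therefore positive. By uniqueness, the fit has a single coupling $J$ and a single spin field $h$. If $q_{\rm ind}$ is the independent law with the same rate, then

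$$
0<\mathrm{KL}(q\Vert q_{\rm ind})+\mathrm{KL}(q_{\rm ind}\Vert q)=\binom N2J\operatorname{Cov}(x_1,x_2).
$$

Thus $J>0$. Pairing $\sigma$ with $-\sigma$ shows that $h$ has the sign of $\langle\sigma_1\rangle$, so $h>0$. Theorem 3(a) now gives $\Delta\kappa_3[K]<0$. Also $C_{ijk}=\frac32hJ>0$, so $\gamma^\star_\perp$ is defined.

**Mixture representations.** The fit is also a mixture of independent laws. By the Gaussian integral, it has $r=(1+e^{2y})^{-1}$, where $y$ has density proportional to $e^{-2(y-h)^2/J}\cosh^Ny$.

For both $p$ and $q$, the density of $r$ is at least as large at any $r<1/2$ as at $1-r$. For $q$ this follows from $h>0$. For $p$ it follows from $t>0$ and $\phi(-z)=1-\phi(z)$. Consequently, $\mathbb E F(r)\ge0$ whenever $F(r)\ge0$ and $F(r)+F(1-r)\ge0$ for all $r\le1/2$.

Let $p_k^{(n)}=\mathbb E[r^k(1-r)^{n-k}]$ be the probability of a specified pattern with $k$ spikes among $n$ neurons, and define $q_k^{(n)}$ likewise. Taking $F=r(1-r)(1-2r)$ and $F=r(1-r)^{n-2}(1-2r)$ gives

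$$
p^{(4)}_1\ge p^{(4)}_3,\qquad q_1^{(n)}\ge q_2^{(n)}\quad(n\ge3). \tag{14}
$$

**Curvature.** By (13), it remains to show that $D_{1234}>0$ when $N\ge4$. Apply Lemma 2 to four neurons with labels $1,2,3,0$, and omit the superscript $(4)$. The coefficient of $\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4$ in $\Pi_p$ is $\Psi(p)/4$, where

$$
\begin{aligned}
\Psi(p)&=p_0p_2^3+p_4p_2^3-p_1^3p_3-p_1p_3^3\\
&=(p_0+p_4)p_2^3-\tfrac18(p_1+p_3)^4+\tfrac18(p_1-p_3)^4.
\end{aligned}
$$

Three signs change between $\varepsilon$ and $\varepsilon'$, so Lemma 2 gives $\Psi(p)\ge0\ge\Psi(q)$. With $m_k=\langle\sigma_1\cdots\sigma_k\rangle$,

$$
p_0+p_4=\frac{1+6m_2+m_4}8,\quad p_2=\frac{1-2m_2+m_4}{16},\quad
p_1+p_3=\frac{1-m_4}8,\quad p_1-p_3=\frac{m_1-m_3}4.
$$

Suppose $D_{1234}\le0$. Then $p_0+p_4\le q_0+q_4$, $p_2\le q_2$ and $p_1+p_3\ge q_1+q_3$. Moreover, (14) and $D_{123}>0$ give $0\le p_1-p_3<q_1-q_3$. Hence $\Psi(p)<\Psi(q)$, a contradiction. This proves $\gamma^\star_\perp<0$.

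**Silence.** For $2\le n\le N$, define the conditional odds and odds ratio

$$
o_n=\frac{p_1^{(n)}}{p_0^{(n)}},\qquad g_n=\frac{p_0^{(n)}p_2^{(n)}}{(p_1^{(n)})^2},
$$

and let $\bar o_n,\bar g_n$ be their values under $q$. The mixture representations and Cauchy–Schwarz give $g_n,\bar g_n\ge1$. By (14), $\bar o_n\bar g_n\le1$ for $n\ge3$.

Summing out one neuron gives $p_k^{(n-1)}=p_k^{(n)}+p_{k+1}^{(n)}$. Write $o=o_n$ and $g=g_n$, and let $\theta$ be the triplet interaction (5) in a set of $n\ge3$ neurons. Then

$$
o_{n-1}=O(o,g):=\frac{o(1+og)}{1+o},\qquad
g_{n-1}=\frac{g(1+o)(1+og^2e^{\theta})}{(1+og)^2}. \tag{15}
$$

The same relations hold for $q$. At $\theta=0$, the last expression is

$$
G(o,g)=g\Bigl[1+\frac{o(g-1)^2}{(1+og)^2}\Bigr].
$$

For $g\ge1$, put $\pi_k=og^k/(1+og^k)$, so that $\pi_0\le\pi_1\le\pi_2<1$. We use three monotonicity properties.

1. $O$ is strictly increasing in both variables.
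2. $G$ is nondecreasing in $o$ while $og\le1$. It is increasing in $g$, since $g\,\partial_g\ln G=1+2\pi_2-2\pi_1>0$.
3. $G/O$ is decreasing in $o$ and increasing in $g$. Its logarithmic derivatives with respect to $\ln o$ and $\ln g$ are $2\pi_0+\pi_2-3\pi_1-1<0$ and $1+2\pi_2-3\pi_1>0$.

We prove by induction that $o_n\le\bar o_n$ and $g_n\ge\bar g_n$, strictly for $n\ge3$. Equality holds at $n=2$ by moment matching. Assume the weak inequalities at $n-1$. Equation (15) and Theorems 1 and 2 then give

$$
O(o,g)\le O(\bar o,\bar g),\qquad G(o,g)>g_{n-1}\ge\bar g_{n-1}\ge G(\bar o,\bar g). \tag{16}
$$

Suppose $g\le\bar g$. If $o\le\bar o$, property 2 and $\bar o\bar g\le1$ contradict the second inequality in (16). If $o>\bar o$, property 3 contradicts the quotient of the two inequalities. Hence $g>\bar g$, and property 1 forces $o<\bar o$.

Finally, $p_0^{(n)}=p_0^{(n-1)}/(1+o_n)$, and likewise for $q$. Since $p_0^{(2)}=q_0^{(2)}$, we obtain $p_0^{(n)}>q_0^{(n)}$ for $3\le n\le N$. ∎

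## Supplementary Note 1: The high-threshold limit

*Proof of Theorem 5.* The pattern $\mathbf 1_B$ occurs when $v=Lt_S-Z_S$ is negative on $B$ and positive on $C=S\setminus B$. Setting $v=Ly$ and applying Laplace's method gives

$$
\lim_{L\to\infty}L^{-2}\ln p^L_S(\mathbf 1_B)
=-\tfrac12t_S^\top At_S+\max_{y_B\le0,\;y_C\ge0}\bigl(b^\top y-\tfrac12y^\top Ay\bigr). \tag{17}
$$

We use the standard walk expansion of an inverse precision matrix [18]. After scaling its diagonal to one, $A_{CC}$ has the form $I-Q$, with $Q$ symmetric and entrywise nonnegative. Positive definiteness and the Perron–Frobenius theorem show that $Q$ has spectral radius below one. The Neumann series for $A_{CC}^{-1}$ therefore converges and has nonnegative entries.

The point $y_B=0$, $y_C=A_{CC}^{-1}b_C$ is thus feasible. The gradient $b-Ay$ vanishes on $C$ and is positive on $B$, so this point maximizes the concave objective in (17). The maximum is

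$$
\tfrac12b_C^\top A_{CC}^{-1}b_C=\tfrac12\sum_{\omega\text{ avoids }B}W(\omega).
$$

For each walk,

$$
\sum_{B\subseteq T}(-1)^{|T|-|B|}\mathbf 1\{\omega\text{ avoids }B\}
=(-1)^{|T|}\mathbf 1\{\omega\text{ visits all of }T\}.
$$

The constant in (17) cancels in (5), which proves (9). All weights are positive, and some walk visits exactly $T$. The sum in (9) is therefore positive and strictly decreases when $T$ is enlarged. ∎

**The threshold condition cannot be omitted.** Take unit variances, $\Sigma_{13}=\Sigma_{23}=\rho\in(0,1)$, $\Sigma_{12}=\rho^2$ and $t=(1,1,0)$. The exponent $I(B)=-\lim L^{-2}\ln p^L(\mathbf 1_B)$ is the minimum of

$$
\frac{z_3^2}2+\frac{(z_1-\rho z_3)^2+(z_2-\rho z_3)^2}{2(1-\rho^2)}
$$

subject to $z_i\ge t_i$ on $B$ and $z_i\le t_i$ elsewhere. Its values are

$$
I(\varnothing)=I(3)=0,\qquad I(13)=I(23)=\tfrac12,
$$

$$
2I(1)=2I(2)=I(12)=\frac1{1-\rho^2},\qquad I(123)=\frac1{1+\rho^2}.
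$$

Hence $L^{-2}\theta_{123}\to\rho^2/(1+\rho^2)>0$. The minima are continuous in $A$ and $t$, so the limit stays positive when $t_3$ is made slightly positive and $A_{12}$ slightly negative. All partial correlations are then positive and all firing rates tend to zero, but $b_3<0$.

**The correlation condition cannot be omitted.** Take $b=(1,1,1)$, $A_{ii}=1$, $A_{12}=A_{13}=-\epsilon$ and $A_{23}=\epsilon$. For small $\epsilon>0$, the maximizer in (17) has the same form, so (9) holds with signed weights. It gives

$$
\lim_{L\to\infty}L^{-2}\theta_{123}
=-(A_{12}A_{13}+A_{12}A_{23}+A_{13}A_{23})+O(\epsilon^3)=\epsilon^2+O(\epsilon^3)>0.
$$

## Supplementary Note 2: The short-bin limit

*Proof of Theorem 6.* Put $\lambda_i=e^{f_i(Z_i)}$ and $M_T=\mathbb E\prod_{i\in T}\lambda_i$. We first show that for strictly concave $f_i$,

$$
M_{123}<\frac{M_{12}M_{13}M_{23}}{M_1M_2M_3}, \tag{18}
$$

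with the reverse inequality for strictly convex $f_i$. The right side is the Kirkwood superposition approximation. The case of three identical functions of one input is closely related to a Gaussian convexity theorem of Chen [19].

Multiply the off-diagonal entries of $\Sigma$ by $s\in[0,1]$. The two sides of (18) agree at $s=0$. The rates and their first two derivatives grow at most exponentially, so Gaussian interpolation [20] gives

$$
\frac{dM_T}{ds}=\sum_{i<j,\;i,j\in T}\Sigma_{ij}\,\mathbb E\Bigl[f_i'f_j'\prod_{k\in T}\lambda_k\Bigr]. \tag{19}
$$

Let $\mathbb E_{ij}$ and $\operatorname{Cov}_{ij}$ refer to the law of $(Z_i,Z_j)$ tilted by $\lambda_i\lambda_j$. For the remaining index $k$, put $\bar\lambda_k=\mathbb E[\lambda_k\mid Z_i,Z_j]$. Then

$$
\frac d{ds}\ln\frac{M_{123}M_1M_2M_3}{M_{12}M_{13}M_{23}}
=\sum_{1\le i<j\le3}\Sigma_{ij}\frac{\operatorname{Cov}_{ij}(f_i'f_j',\bar\lambda_k)}{\mathbb E_{ij}\bar\lambda_k}. \tag{20}
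$$

For $0<s<1$, the coefficient of $Z_i$ in the regression of $Z_k$ on $(Z_i,Z_j)$ has the sign of $s\Sigma_{ik}\Sigma_{jj}-s^2\Sigma_{ij}\Sigma_{jk}$, which is positive. The same holds for $Z_j$, so $\bar\lambda_k$ is strictly increasing in both arguments. In the concave case, $f_i'f_j'$ is strictly decreasing in both.

The tilted density has the form $\psi_i(z_i)\psi_j(z_j)e^{cz_iz_j}$ with $c>0$. Hence $Z_j$ is stochastically increasing in $Z_i$. Conditional on $Z_i$, the two functions have strictly negative covariance by Chebyshev's inequality for monotone functions. Their conditional means are also oppositely monotone in $Z_i$. Every covariance in (20) is therefore negative, and integration proves (18). In the convex case, every covariance is positive.

We next identify the fit in the short-bin regime studied in [21]. By dominated convergence, $\eta^p_T/\delta^{|T|}\to M_T$. Parameterize (3) by $e^{H_i}=\delta z_i$ and $e^{J_{ij}}=g_{ij}$. Summing over patterns gives

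$$
\eta_T^q=\delta^{|T|}\Bigl(\prod_{i\in T}z_i\prod_{i<j,\;i,j\in T}g_{ij}\Bigr)R_T(z,g,\delta),
$$

where $R_T$ is smooth near $\delta=0$ and equals one there. The map $(z_i,g_{ij})\mapsto(z_i,z_iz_jg_{ij})$ has an invertible derivative at positive arguments. The implicit function theorem and uniqueness of the fit therefore give

$$
z_i\to M_i,\qquad g_{ij}\to\frac{M_{ij}}{M_iM_j}>1,
$$

where the last inequality follows from (19). Consequently,

$$
\eta^p_{ijk}-\eta^q_{ijk}=\delta^3\Bigl[M_{ijk}-\frac{M_{ij}M_{ik}M_{jk}}{M_iM_jM_k}+o(1)\Bigr],
$$

and (18) determines the sign of every triplet residual.

The coefficient of $x_ix_jx_k$ in $u^2$ is $2(J_{ij}+J_{ik}+J_{jk})\ln\delta+O(1)$, which tends to $-\infty$. In particular, $I^\perp>0$ for small $\delta$. The fourth-order coefficients are bounded and multiply residuals of size $O(\delta^4)$. Thus $\langle u^2\rangle_p-\langle u^2\rangle_q$ has the sign opposite to that of the triplet residuals, and (7) gives the stated sign of the curvature. ∎
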